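\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{From Equal-Mass Binning to Hardcore Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the \emph{hardcore lemma for real-valued functions} of Dwork, Lee, Lin, and Tankala. The proof iterates one gradient step, computed on bins of large probability rather than small width, and makes no use of multicalibration. It also raises the density of the hardcore set from $\alpha^2\gamma/4$ to $\alpha\gamma/2$, which is optimal up to a constant for black-box circuits, and lowers the number of oracle gates from $O(\alpha^{-6}\gamma^{-4})$ to $O(\alpha^{-3}\gamma^{-3})$. A separate symmetry argument recovers the same authors' correspondence between graph regularity and multi-group fairness.
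\end{abstract}

\section{Introduction}

A basic problem in average-case complexity is to locate the inputs that make a function hard. For Boolean functions, the \emph{hardcore lemma} of \cite{Imp95} traces mild hardness to a dense set on which the function looks random. Dwork, Lee, Lin, and Tankala \cite[Section~7]{DLLT23} close their study of pseudorandomness and multi-group fairness with an analogue for functions $p^*:\X\to[0,1]$. Let $\cC$ be a class of $[0,1]$-valued tests, let $\alpha>0$, and let $\gamma\in(0,1/3]$. They show that if every circuit with $O(\alpha^{-6}\gamma^{-4})$ gates from $\cC$ has mean squared error above $\alpha$ against $p^*$, then some set $S$ of probability above $\alpha^2\gamma/4$ satisfies
\begin{equation}\label{eq:hardcore}
\Cov(c,p^*\mid S)<\gamma\Var(p^*\mid S)\qquad\text{for all }c\in\cC.
\end{equation}
Our main purpose is to give a simpler proof of this theorem.

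\paragraph{From Multicalibration to Hardcore Sets.}
The original proof passes through \emph{multicalibration} \cite{HKRR18}. It runs a no-regret algorithm against a family of randomized distinguishers and slices the resulting predictor along a uniform grid. Four lemmas then recalibrate the slices, find a slice with both large mass and large variance, and convert statistical distance into covariance.

The shortest alternative we know of is to adapt a boosting argument for regression. Read contrapositively, the theorem is close to the correlation boosting of \cite{Kal04}. That method underlies the covariance-based multicalibrated partitions of \cite{GKRSW22}, and \cite{GHKRS23} gives a streamlined version using least squares on level sets. These arguments alternate an improvement step with a merging or rounding step, whose cost must be charged against the improvement. To extract a hardcore set, one must also discard the cells of small mass or small variance. Other hardcore lemmas related to multi-group fairness \cite{CDV24,CGKR25,GPT26} certify that Boolean or multiclass labels are unpredictable, which is a different conclusion from \eqref{eq:hardcore}.

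\paragraph{A New Proof.}
We cut the range of the current predictor into as many intervals as possible, subject to each having probability above $\rho=\alpha\gamma/2$. Every cell is then large enough to be the hardcore set, so none has to be discarded. No cell can be split into two such cells, and this alone forces the predictor to be nearly orthogonal to every bounded function with mean zero on the cells. The theorem now follows from two inner-product estimates and the expansion of a square. There is no regret bound, rounding or merging loss, recalibration, or search for a high-variance cell.

The ingredients have precedents. Gradient steps with a squared-error potential are standard \cite{TTV09,HKRR18}, and \cite{GL26} analyzes such steps on intervals of fixed width without rounding between them. Equal-mass binning is a recalibration method of \cite{ZE01}, and \cite{KLM19,GSTT25} prove that it loses little of the information in a predictor. Our contribution is to put this binning inside the iteration, with the mass of a bin set to the desired density. The resulting proof is shorter and improves both parameters of the theorem.

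\paragraph{From Symmetry to Graph Regularity.}
The other pseudorandomness result of \cite{DLLT23}, which builds on \cite{TTV09,Sko17}, matches three notions of graph regularity with three notions of fairness. We include a proof of this correspondence as well. The gain here is more modest: one triangle inequality for an invariant seminorm replaces three parallel calculations. The principle behind it, that averaging over blocks cannot increase an invariant norm, is familiar from graph limit theory \cite{Lov12}. We do not revisit the sample complexity bounds of \cite{DLLT23}.

\paragraph{Organization.}
Section~\ref{sec:framework} fixes the model. Section~\ref{sec:hardcore} contains the whole proof of the hardcore lemma, followed by a matching example. Section~\ref{sec:graphs}, which is independent of Section~\ref{sec:hardcore}, treats graphs.

\paragraph{General Notation.}
We write $\one_S$ for the indicator of a set $S$, and $\{h>t\}$ for the set of points at which a function $h$ exceeds $t$.

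\section{The Relative Complexity Framework}
\label{sec:framework}

\paragraph{Individuals and Predictors.}
An individual $i$ is drawn from an arbitrary fixed distribution on a finite set $\X$. We regard functions on $\X$ as random variables, and write $\Pr[S]$ for $\Pr[i\in S]$. Conditioning on $S$ means conditioning on $i\in S$. We put $\ip{f}{g}=\E[fg]$ and $\|f\|^2=\E[f^2]$. A \emph{predictor} is a function $\X\to[0,1]$.

\paragraph{Circuits.}
Fix $\cC\subseteq[0,1]^{\X}$. Following \cite{DLLT23}, $R_T(\cC)$ is the class of functions computed by circuits with at most $T$ gates evaluating members of $\cC$, together with $\mathrm{poly}(T)$ arithmetic and logical operations. Numerical constants may be hardwired. The circuits below use only $O(T)$ such operations, and Remark~\ref{rem:precision} shows that low precision suffices.

\section{Hardcore Sets via Equal-Mass Binning}
\label{sec:hardcore}

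In this section, we prove the hardcore lemma in the following form.

\begin{theorem}[Real-valued hardcore lemma]\label{thm:hardcore}
Let $\alpha>0$, $\gamma\in(0,1]$, $\cC\subseteq[0,1]^{\X}$, and $T=\lceil(\alpha\gamma)^{-3}\rceil$. Suppose that $p^*:\X\to[0,1]$ satisfies $\|p^*-q\|^2>\alpha$ for every predictor $q\in R_T(\cC)$. Then there is a set $S\subseteq\X$ with $\Pr[S]>\alpha\gamma/2$ such that
\[
|\Cov(c,p^*\mid S)|<\gamma\Var(p^*\mid S)\qquad\text{for all }c\in\cC.
\]
\end{theorem}

Taking $q=1/2$ shows that $\alpha<1/4$. Hence $T=O(\alpha^{-6}\gamma^{-4})$ and $\alpha\gamma/2>\alpha^2\gamma/4$, so Theorem~\ref{thm:hardcore} contains the theorem of \cite{DLLT23}.

The idea is as follows. If no large set is hardcore, each bin of a predictor $h$ has a test that correlates with $p^*$. Centering these tests and pasting them together gives a function that correlates with $p^*$ much more than with $h$. Moving $h$ in that direction reduces its error.

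\begin{proof}
Put $\rho=\alpha\gamma/2<1/8$, and call a set \emph{heavy} if its probability exceeds $\rho$. Suppose for a contradiction that every heavy set $S$ has a test $c_S\in\cC$ with $|\Cov(c_S,p^*\mid S)|\ge\gamma\Var(p^*\mid S)$. Starting from $h=1/2$, we perform the following update $N=\lceil1/(16\rho^2)\rceil$ times.

\medskip\noindent\textbf{The update.}
Partition $[0,1]$ into as many intervals $I$ as possible so that every \emph{cell} $S=h^{-1}(I)$ is heavy. The trivial partition qualifies, and any qualifying partition has fewer than $1/\rho$ intervals. Define $g$ on each cell $S$ by
\[
g=\pm\big(c_S-\E[c_S\mid S]\big),
\]
with the sign chosen so that $\E[gp^*\mid S]=|\Cov(c_S,p^*\mid S)|$. Then $g$ has mean zero on each cell, $|g|\le1$, and $\|g\|^2\le1/4$. The next predictor $h'$ is $h+4\rho g$, clipped to $[0,1]$.

An update adds fewer than $1/\rho$ gates from $\cC$ and $O(1/\rho)$ other operations. All $N$ updates therefore use at most $N/\rho\le1/(8\rho^3)\le T$ gates from $\cC$.

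\medskip\noindent\textbf{Correlation with $p^*$.}
Let $q$ equal $\E[p^*\mid S]$ on each cell $S$. It is computed from $h$ by comparisons and a table lookup, so $q\in R_T(\cC)$. Thus
\begin{equation}\label{eq:target}
\ip{g}{p^*}\ \ge\ \gamma\sum_S\Pr[S]\Var(p^*\mid S)\ =\ \gamma\|p^*-q\|^2\ >\ 2\rho.
\end{equation}

\noindent\textbf{Correlation with $h$.}
Fix $t\in[0,1]$, and let $S$ be the cell whose interval contains $t$. The function $\one_{\{h>t\}}$ is constant on every other cell. Since $g$ has mean zero on all cells,
\[
\ip{g}{\one_{\{h>t\}}}=\ip{g}{\one_{S\cap\{h>t\}}}=-\ip{g}{\one_{S\cap\{h\le t\}}}.
\]
These two pieces of $S$ are not both heavy, or we could split the interval at $t$. As $|g|\le1$, the displayed quantity is at most $\rho$. Integrating over $t$ gives
\begin{equation}\label{eq:current}
\ip{g}{h}=\int_0^1\ip{g}{\one_{\{h>t\}}}\,dt\le\rho.
\end{equation}

\noindent\textbf{Progress.}
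By \eqref{eq:target} and \eqref{eq:current}, $\ip{g}{p^*-h}>\rho$. Clipping cannot increase the distance to $p^*$, so
\[
\|p^*-h'\|^2\ \le\ \|p^*-h\|^2-8\rho\ip{g}{p^*-h}+16\rho^2\|g\|^2\ <\ \|p^*-h\|^2-4\rho^2.
\]
The squared error is initially at most $1/4$, so after $N$ updates it is negative, a contradiction.
\end{proof}

\begin{remark}[Structure of the hardcore set]
The contrary assumption was applied only to cells. We may therefore take $S=h^{-1}(I)$ for an interval $I$ and some $h\in R_T(\cC)$. We can also guarantee large variance. With $\rho=\alpha\gamma/4$ and $8T$ gates, the same proof gives a heavy set on which
\[
|\Cov(c,p^*\mid S)|<\gamma\big(\Var(p^*\mid S)-\alpha/2\big)\qquad\text{for all }c\in\cC.
\]
The only change is that \eqref{eq:target} becomes $\ip{g}{p^*}\ge\gamma(\|p^*-q\|^2-\alpha/2)>2\rho$.
\end{remark}

\begin{remark}[Precision]\label{rem:precision}
Suppose that each $h'$ and each table entry of $q$ is computed only to within $\rho^2$, with values in $[0,1]$. By the Pythagorean theorem, \eqref{eq:target} loses at most $\rho^4$. The squared error of $h'$ changes by at most $2\rho^2$. Each update thus still gains more than $4\rho^2-8\rho^5-2\rho^2>\rho^2$. So $O(\log(1/\rho))$-bit arithmetic suffices, with $4T$ in place of $T$.
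\end{remark}

\subsection{Optimality of the Density}

We next show that the density has the right order for circuits that see their input only through $\cC$. The example concerns hardcore \emph{sets}, as in \eqref{eq:hardcore}, and makes no claim about fractional measures.

\begin{theorem}
For all $\alpha\in(0,1/6]$ and $\gamma\in(0,1/3]$, there are a finite probability space $\X$, a class $\cC\subseteq\{0,1\}^{\X}$, and a function $p^*:\X\to\{0,1\}$ such that:
\begin{itemize}
\item[(a)] every function $q$ of the values $(c(i))_{c\in\cC}$ has $\|p^*-q\|^2>\alpha$;
\item[(b)] every set $S$ satisfying \eqref{eq:hardcore} has $\Pr[S]<72\alpha\gamma$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $m=\lceil1/\gamma\rceil$ and $i=(J,Y)\in\{0,\dots,m\}\times\{0,1\}$. Each $j\ge1$ has $\Pr[J=j]=6\alpha/m$, and $J=0$ otherwise. Given $J=j$, the bit $Y$ has mean $\theta_j$, where $\theta_0=0$ and $\theta_j=1/4+j/(2m)$ for $j\ge1$. Take $p^*=Y$, and let $\cC$ consist of all Boolean functions of $J$. Any function of $J$ has squared error at least $\E[\theta_J(1-\theta_J)]\ge6\alpha\cdot3/16>\alpha$, which proves (a).

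For (b), put $\mu=\E[Y\mid S]$ and $u_j=\E[Y\mid S,\,J=j]$, with $u_j=0$ if the conditioning event is null. Applying \eqref{eq:hardcore} to $c=\one_{\{u_J>\mu\}}$ gives
\[
\tfrac12\,\E\big[\,|u_J-\mu|\;\big|\;S\,\big]<\gamma\mu(1-\mu).
\]
By Markov's inequality, more than a third of the mass of $S$ lies on indices $j$ with
\[
|u_j-\mu|<3\gamma\mu(1-\mu)\le\min\{\mu,\ 1-\mu,\ 3\gamma/4\}.
\]
Such an index has $0<u_j<1$. Hence $j\ge1$, the set $S$ contains both $(j,0)$ and $(j,1)$, and $u_j=\theta_j$. At most $3\gamma m+1\le4\gamma m$ of $\theta_1,\dots,\theta_m$ lie within $3\gamma/4$ of $\mu$. Therefore $\Pr[S]/3<4\gamma m\cdot6\alpha/m=24\alpha\gamma$.
\end{proof}

\section{Graph Regularity via Invariant Seminorms}
\label{sec:graphs}

In this section, we recover the Regularity-Multicalibration Theorem of \cite[Section~6]{DLLT23}. We first recall the notions that it compares.

\subsection{Definitions of Fairness and Regularity}

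Let $E\subseteq V\times V$ be a graph on $n$ vertices. Give $\X=V\times V$ the uniform distribution, and let $\cC=\{\one_{A\times B}:A,B\subseteq V\}$. The true outcome is $o^*=\one_E$. For a predictor $\tilde p$, the modeled outcome $\tilde o$ is a bit with conditional mean $\tilde p(i)$ given $i$. Write $\delta$ for statistical distance.

\begin{definition}
The \emph{multiaccuracy}, \emph{multicalibration}, and \emph{strict multicalibration} errors of $\tilde p$ are, respectively,
\begin{align*}
F_1(\tilde p)&=\max_{c\in\cC}\,\delta\big((c,\tilde o),(c,o^*)\big),\\
F_2(\tilde p)&=\max_{c\in\cC}\,\delta\big((c,\tilde o,\tilde p),(c,o^*,\tilde p)\big),\\
F_3(\tilde p)&=\E\Big[\max_{c\in\cC}\,\delta\big((c,\tilde o),(c,o^*)\mid\tilde p\big)\Big].
\end{align*}
\end{definition}

Let $\cP=\{V_1,\dots,V_m\}$ partition $V$, and let $\cP^2$ be the partition of $\X$ into the blocks $V_j\times V_k$. Write $d(A,B)$ for the edge density of $A\times B$, taken to be $0$ if $A\times B$ is empty. Let $d_{\cP}$ be the predictor equal to $d(V_j,V_k)$ on $V_j\times V_k$. Given $A,B\subseteq V$, put
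\[
w_{jk}=\frac{|A\cap V_j|\,|B\cap V_k|}{n^2},\qquad
\Delta_{jk}=d(A\cap V_j,B\cap V_k)-d(V_j,V_k).
\]
A block $V_j\times V_k$ is \emph{$\varepsilon$-regular} if $|\Delta_{jk}|\le\varepsilon$ whenever $|A\cap V_j|\ge\varepsilon|V_j|$ and $|B\cap V_k|\ge\varepsilon|V_k|$.

\begin{definition}
The partition $\cP$ is \emph{$\varepsilon$-regular of type $r$} under the following conditions.
\begin{itemize}
\item $r=1$ (\emph{Frieze--Kannan}): $\big|\sum_{j,k}w_{jk}\Delta_{jk}\big|\le\varepsilon$ for all $A,B$.
\item $r=2$ (\emph{intermediate}): $\sum_{j,k:\,|\Delta_{jk}|>\varepsilon}w_{jk}\le\varepsilon$ for all $A,B$.
\item $r=3$ (\emph{Szemer\'edi}): the blocks that are not $\varepsilon$-regular have total probability at most $\varepsilon$.
\end{itemize}
\end{definition}

\subsection{The Correspondence}

\begin{theorem}\label{thm:graphs}
Let $r\in\{1,2,3\}$ and $0<\varepsilon\le1/2$.
\begin{itemize}
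\item[(a)] If $\cP$ is $\varepsilon$-regular of type $r$, then $F_r(d_{\cP})\le6\varepsilon$.
\item[(b)] If $F_r(\tilde p)\le\varepsilon$ and the level sets of $\tilde p$ are the blocks of $\cP^2$, then $\cP$ is $(2\varepsilon)^{1/4}$-regular of type $r$.
\end{itemize}
\end{theorem}

For small $\varepsilon$, both bounds are at most $\varepsilon^{1/5}$, which gives the statement in \cite{DLLT23}. For the proof, associate with each partition $\cQ$ of $\X$ the seminorms
\[
\|f\|_{1,\cQ}=\max_{c\in\cC}|\ip{f}{c}|,\qquad
\|f\|_{2,\cQ}=\max_{c\in\cC}\sum_{Q\in\cQ}|\ip{f}{c\one_Q}|,\qquad
\|f\|_{3,\cQ}=\sum_{Q\in\cQ}\max_{c\in\cC}|\ip{f}{c\one_Q}|.
\]
The next lemma translates the definitions into these terms, as is also done in \cite{DLLT23}.

\begin{lemma}\label{lem:dictionary}
Let $r\in\{1,2,3\}$ and $0<\varepsilon\le1$.
\begin{itemize}
\item[(i)] If $\cQ$ consists of the level sets of $\tilde p$, then $\|\one_E-\tilde p\|_{r,\cQ}\le F_r(\tilde p)\le3\|\one_E-\tilde p\|_{r,\cQ}$.
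\item[(ii)] Let $M_r=\|\one_E-d_{\cP}\|_{r,\cP^2}$. Then $\varepsilon$-regularity of type $r$ implies $M_r\le2\varepsilon$, and is implied by $M_r\le\varepsilon^4$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Put $f=\one_E-\tilde p$. For any function $z$ on $\X$, the distance $\delta((z,\tilde o),(z,o^*))$ is the sum of $|\ip{f}{\one_Z}|$ over the level sets $Z$ of $z$. So $F_r(\tilde p)$ is obtained from $\|f\|_{r,\cQ}$ by adding $|\ip{f}{(1-c)\one_Q}|$ to each term $|\ip{f}{c\one_Q}|$, reading $Q=\X$ when $r=1$. The added term is at most $|\ip{f}{\one_Q}|+|\ip{f}{c\one_Q}|$, and the constant function $1$ belongs to $\cC$.

(ii) For $c=\one_{A\times B}$ and $Q=V_j\times V_k$, we have $\ip{\one_E-d_{\cP}}{c\one_Q}=w_{jk}\Delta_{jk}$, with $|\Delta_{jk}|\le1$ and $w_{jk}\le\Pr[Q]$. For $r=1$, regularity says exactly that $M_1\le\varepsilon$. For $r=2$, let $W$ be the sum of the $w_{jk}$ with $|\Delta_{jk}|>\varepsilon$. Then $\varepsilon W\le\sum w_{jk}|\Delta_{jk}|\le\varepsilon+W$ for every $A,B$, which gives both claims. For $r=3$, a regular block $Q$ contributes at most $\varepsilon\Pr[Q]$ to $M_3$, and an irregular block contributes between $\varepsilon^3\Pr[Q]$ and $\Pr[Q]$. If the irregular blocks have total probability $W$, then $\varepsilon^3W\le M_3\le\varepsilon+W$, which again gives both claims.
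\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
(a) The partition $\cP^2$ refines the level sets of $d_{\cP}$, and refinement cannot decrease any of the seminorms. Lemma~\ref{lem:dictionary} gives $F_r(d_{\cP})\le3M_r\le6\varepsilon$.

(b) Put $f=\one_E-\tilde p$. Let $\pi,\tau$ be independent and uniform among the permutations of $V$ that preserve every part of $\cP$, and put $f^{\pi,\tau}(u,v)=f(\pi u,\tau v)$. The map $(u,v)\mapsto(\pi u,\tau v)$ preserves each block and permutes $\cC$, so $f^{\pi,\tau}$ has the same seminorms as $f$. Its average over $\pi,\tau$ is the blockwise mean of $f$, namely $d_{\cP}-\tilde p$. By the triangle inequality and Lemma~\ref{lem:dictionary}(i),
\[
M_r=\big\|f-\E_{\pi,\tau}f^{\pi,\tau}\big\|_{r,\cP^2}\le2\|f\|_{r,\cP^2}\le2\varepsilon.
\]
Lemma~\ref{lem:dictionary}(ii) completes the proof.
\end{proof}

\end{document}
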